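\documentclass[11pt]{article}
\usepackage[a4paper, margin=0.8in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,mathtools,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{I_{\{#1\}}}
\newcommand{\dprod}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Neyman--Scott problem in distributional regression\\ under random censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

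\begin{abstract}
Censoring becomes informative when lifetimes and censoring times depend on a common unobserved covariate. We study parametric accelerated failure time models in which this covariate is shared within strata of a fixed size and the censoring distribution is arbitrary. For every stratum size, we give a necessary and sufficient condition for the parametric error distribution to carry any Fisher information: the translates of its hazard function must satisfy a multi-affine identity. It follows that the normal variance in the example of Neyman and Scott cannot be estimated at rate $\sqrt n$, however large the strata and however light the censoring. In the generalized gamma and generalized $F$ families, this rate is attainable for some stratum size if and only if the first shape index is an integer. Pairs suffice exactly for Burr lifetimes, which include the log-logistic ones, and for Weibull lifetimes up to a periodic factor. In these positive cases we construct asymptotically normal estimators that need no model for the censoring.
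\end{abstract}

\section{Introduction}
\label{sec:intro}

A parametric regression model for a lifetime $Y$ is usually fitted under the assumption that $Y$ and the censoring time $C$ are conditionally independent given the covariates. \citet{KD} prove consistency and asymptotic normality of the maximum likelihood estimator in this setting, with an unspecified censoring distribution, and leave informative censoring open. A basic reason for censoring to be informative is that one of the covariates is not recorded. If it is shared by a few individuals, such as twins or the patients of one center, one may hope to eliminate it by comparisons within these groups.

We therefore consider $n$ i.i.d.\ strata, each consisting of $m\ge2$ units with lifetimes
\begin{equation}
\label{eq:model}
\log Y_j=\alpha+\beta^TX_j+\sigma\eps_j,\qquad j\in[m]\coloneqq\{1,\dots,m\}.
\end{equation}
The errors $\eps_j$ are i.i.d.\ with a given density $f$ and are independent of $W=(X,\alpha,C)$, which collects the covariates $X_j\in\R^p$, the stratum effect $\alpha\in\R$ and the censoring times $C_j\in(0,\infty]$. The distribution $Q$ of $W$ is unknown, so censoring may depend on $\alpha$ in any way. We observe $O=(X_j,Z_j,\delta_j)_{j\in[m]}$, where $Z_j=\min(Y_j,C_j)$ and $\delta_j=\ind{Y_j\le C_j}$, and want to estimate $\vt=(\beta,\sigma)\in\R^p\times(0,\infty)$. Throughout, $f$ is positive and real analytic with $\int(1+u^2)f'(u)^2/f(u)\,du<\infty$. Its tail function is $\bar F$ and its hazard function is $\lambda=f/\bar F$. We also assume that $X$ is bounded and that $\E[(X_2-X_1)(X_2-X_1)^T]$ is positive definite. The case $p=0$ is allowed.

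Without censoring, this is the problem of \citet{NS} in the formulation of \citet{KW}. Fitting one intercept per stratum by maximum likelihood is in general inconsistent, but the differences $\log Y_2-\log Y_1$ are free of $\alpha$ for every $f$. Under censoring, $\beta$ can still be estimated by rank methods. The difficulty lies with $\sigma$, which governs how the hazard changes over time and is needed to convert $\beta$ into hazard or odds ratios. We show that the answer now depends on algebraic properties of $\lambda$. For example, log-logistic lifetimes admit a $\sqrt n$-consistent estimator of $\sigma$ from pairs, whereas log-normal lifetimes admit none for any $m$.

Earlier work falls into three groups. The first assumes that the stratum effect multiplies the hazard, which in \eqref{eq:model} is the Weibull case. It includes the stratified partial likelihood \citep{HP}, the moment conditions of \citet{Wou} and \citet{ABS}, which allow censoring to depend on the stratum effect, and the description of all feedback-robust moment conditions in \citet{BDG}. The second group covers other error distributions under further restrictions. The censoring points are known in \citet{Hon92}, the censoring distribution is estimated and does not depend on $\alpha$ in \citet{Lee}, and only regression coefficients are estimated in \citet{KT}. Modified profile likelihoods \citep{DCS} are justified by letting $m$ grow. The third group concerns binary responses. \citet{Cha} shows that, with two observations per stratum, the information is positive only for logistic errors, and \citet{DDM} find further distributions for larger strata. The pair classification below is a counterpart of Chamberlain's theorem. As in the functional differencing approach of \citet{Bon}, we look for functions of the data whose mean is zero given the unobserved variables. Our main task is to show that, for a large class of error distributions and every $m$, no such function can make use of $f$.

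Section~\ref{sec:info} contains the criterion for the error distribution to carry information. In Section~\ref{sec:norm}, we construct the estimators and settle the case of pairs. Section~\ref{sec:ex} treats the classical lifetime families. All proofs are collected in the appendix.

\section{Information}
\label{sec:info}

Let $(\vt_0,Q_0)$ be the true value. A \emph{local sequence} is given by $\vt_n=\vt_0+\tau/\sqrt n$ and $dQ_n=(1+\gamma/\sqrt n)\,dQ_0$, where $\tau\in\R^{p+1}$ and $\gamma$ is bounded with mean zero. We call $\sigma$ \emph{root-$n$ estimable} at $(\vt_0,Q_0)$ if there are estimators $\hat\sigma_n$ and a constant $M$ such that
\[
\limsup_{n\to\infty}P_{\vt_n,Q_n}\big(\sqrt n\,|\hat\sigma_n-\sigma_n|>M\big)\le 1/3
\]
along every local sequence. This holds if a regular estimator exists, and also if some estimator is $\sqrt n$-consistent uniformly near $(\vt_0,Q_0)$.

We call $Q_0$ \emph{rich} if there is an open interval $J$ such that, given $X$, the vector $(\alpha,\log C)$ takes values in $J\times\R^m$ and has a positive continuous density there. Under a rich $Q_0$, censoring may be arbitrarily rare, and $C$ may in truth be independent of $\alpha$.

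For $A\subseteq[m]$, we write $t_A$ for a subvector of $t\in\R^m$ and use superscripts for products, so that
\[
\delta^A=\prod_{j\in A}\delta_j,\qquad h^A(t)=\prod_{j\in A}h(t_j),\qquad \partial^A=\prod_{j\in A}\frac{\partial}{\partial t_j}.
\]
Let $\lambda_a=\lambda(\cdot-a)$ and $S_h(t)=\exp(-\int_{-\infty}^th)$. The residuals are $e_j(b)=\log Z_j-b^TX_j$, and we put $e_j=e_j(\beta_0)$ and $v_j=\log C_j-\beta_0^TX_j$. The following statistics are integrals of the multivariate counting measures used by \citet{Dab}.

\begin{lemma}
\label{lem:prod}
Let $P(dt)=K(t_A,dt_{A^c})\,dt_A$, where $K$ is a signed kernel of uniformly bounded total variation, and define
$N_A[P]\coloneqq\delta^A\,K(e_A,\{t_{A^c}\le e_{A^c}\})$.
If, given $W$, the variables $\log Y_j-\beta_0^TX_j$ are i.i.d.\ with hazard function $h$, then
\[
\E\big[N_A[P]\mid W\big]=\int h^A(t)H(t)\,P(dt),\qquad H(t)\coloneqq\prod_{j=1}^mS_h(t_j)\ind{t_j\le v_j}.
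\]
\end{lemma}

We write $N_A[w]$ if $P$ has the Lebesgue density $w$. The factor $H$ involves the unobserved censoring times, but it is the same for all $A$. Hence, for $\sigma_0=1$, the statistic $\sum_AN_A[P_A]$ has mean zero under every $Q$ as soon as $\sum_A\lambda_a^AP_A=0$ for all $a$. This motivates the next definition.

\begin{definition}[Hazard relation]
\label{def:rel}
A \emph{relation of order $m$} for $\lambda$ consists of a nonempty real analytic submanifold $L$ of $\{t\in\R^m: t_i\ne t_j\text{ for }i\neq j\}$ and smooth functions $c_A$ on $L$, $A\subseteq[m]$, not all zero, such that
\begin{enumerate}[(i)]
\item $\sum_{A\subseteq[m]}c_A(t)\prod_{j\in A}\lambda(t_j-a)=0$ for all $t\in L$ and $a\in\R$,
\item the map $t\mapsto t_A$ is a submersion from $L$ to $\R^A$ whenever $c_A\not\equiv0$.
\end{enumerate}
\end{definition}

A relation of some order gives one of every higher order, by taking the product of a piece of $L$ with an open set. Condition (ii) is automatic if $L$ is open. Points with equal coordinates are excluded because they carry identities that hold for every hazard function, such as $h(t_1)=h(t_2)$ for $t_1=t_2$. Near such points, differential equations satisfied by $\lambda$ also become visible in the data, see Remark~\ref{rem:ident}. The next lemma shows that integrable estimating functions cannot exploit them.

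\begin{lemma}
\label{lem:rigid}
Let $I$ be an open interval and $\psi_A\in L^1_{\rm loc}(I^m)$ for $A\subseteq[m]$. For $h\in C^\infty(I)$, consider the Schwartz distribution
\[
T_h\coloneqq\sum_{A\subseteq[m]}h^A\,\partial^{A^c}\psi_A
\]
on $I^m$. If $\lambda$ has no relation of order $m$ and $T_{\lambda_a}=0$ for all $a$ in a dense subset $J'$ of an open interval, then $T_h=0$ for every $h\in C^\infty(I)$.
\end{lemma}

Let $\mathcal T$ be the tangent space for $Q$, that is, the closure in $L^2(P_{\vt_0,Q_0})$ of the functions $\E[\gamma(W)\mid O]$ with $\gamma$ bounded and centered. A perturbation of the error distribution, which may even vary with the stratum effect, has a score of the form
\begin{equation}
\label{eq:sg}
s_g\coloneqq\E\Big[\sum_{j=1}^mg(\alpha,\eps_j)\,\Big|\,O\Big],\qquad \E[g(\alpha,\eps_1)^2]<\infty,\quad \E[g(\alpha,\eps_1)\mid\alpha]=0 .
\end{equation}
We can now state the main result.

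\begin{theorem}
\label{thm:info}
Let $Q_0$ be rich. Then $\mathcal T$ contains all scores \eqref{eq:sg} if and only if $\lambda$ has no relation of order $m$.
\end{theorem}

\noindent
Thus, in the absence of a relation, every change of the error distribution can be imitated to first order by a change of $Q$. In particular, the information bound for $\beta$ is then the same as if $f$ were unknown. The score for $\sigma$ is itself of the form \eqref{eq:sg}, which leads to the following corollary.

\begin{corollary}
\label{cor:neg}
If $Q_0$ is rich and $\lambda$ has no relation of order $m$, then
\begin{enumerate}[(i)]
\item $\sigma$ is not root-$n$ estimable at $(\vt_0,Q_0)$, even if $\beta_0$ is known,
\item for every bounded $g$ with $\int gf=0$, a test that keeps its level asymptotically along all local sequences has asymptotic power at most that level against the error densities $f\cdot(1+g/\sqrt n)$ at $(\vt_0,Q_0)$.
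\end{enumerate}
\end{corollary}

\section{Asymptotic normality}
\label{sec:norm}

We now turn relations into estimators. Write $k=1/\sigma$ and $d(b)=e_2(b)-e_1(b)$, and let $\Pn$ denote the average over the strata. Define the convex function
\[
\Gamma_\rho(b,z)\coloneqq\Pn\big[\rho\,\delta_1(d(b)-z)^++\delta_2(d(b)-z)^-\big]
\]
and let $\hat\beta_n$ minimize $\Gamma_1(\cdot,0)$. This is a within-pair version of the rank method of \citet{Geh} and does not use $f$. We consider three classes of hazard functions.

\paragraph{(a) Burr hazards.} Let $\lambda(u)=e^u/(1+re^u)$ with $r\ge0$. The lifetimes are Weibull for $r=0$, log-logistic for $r=1$ and of Burr type XII for every $r>0$. Put
\begin{equation}
\label{eq:burr}
\varphi(b,k)\coloneqq\delta_1\big(1-e^{-d^+}\big)-\delta_2\,\frac{e^{-(1+k)d^+}}{1+k}-r\,\delta_1\delta_2\,e^{-d^+}\,\frac{1-e^{-kd^+}}{k},\qquad d=d(b).
\end{equation}
This function is nondecreasing in $k$. We set $\hat\vt_n=(\hat\beta_n,1/\hat k_n)$, where $\hat k_n>0$ solves $\Pn\varphi(\hat\beta_n,k)=0$.

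\paragraph{(b) Weibull hazards with a periodic factor.} Let $\lambda(u+\omega)=\rho\lambda(u)$ for all $u$ and some $\omega,\rho>0$. Here $\hat\vt_n$ minimizes $(b,s)\mapsto\Gamma_1(b,0)+\Gamma_\rho(b,s\omega)$.

\paragraph{(c) Rational hazards.} Let $\lambda(u)=R(e^u)$ for a rational function $R$ of degree $q$. After rescaling $\eps$, which can only lower $q$, we may assume that $R(w)$ is not a rational function of $w^j$ for any $j\ge2$. For $t,y\in\R^{2q+1}$, let $\Delta_k(t;y)$ be the determinant whose $j$-th row is
\[
\big(e^{kt_j},\dots,e^{qkt_j},\ y_j,\ y_je^{kt_j},\dots,y_je^{qkt_j}\big).
\]
It is the determinant of rational interpolation; \citet{DDM} use a similar one for sums of exponentials. For $t=(t',t'')$ and $y=(y',y'')$ in $\R^{4q+2}$, expand $\Delta_k(t';y')\Delta_k(t'';y'')=\sum_Ac_A(t;k)y^A$. With $N_A$ computed from the residuals $e_j(b)$ of the first $4q+2$ units, let
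\[
\Phi(b,k)(s)\coloneqq\sum_AN_A\big[c_A(\cdot\,;k)\,e^{-|\cdot-s|^2}\big],\qquad s\in[0,1]^{4q+2}.
\]
We set $\hat\vt_n=(\hat\beta_n,1/\hat k_n)$, where $\hat k_n$ minimizes $\|\Pn\Phi(\hat\beta_n,k)\|^2+\|\Pn\partial_k\Phi(\hat\beta_n,k)\|^2$ over a compact subinterval of $(0,\infty)$ with $k_0=1/\sigma_0$ in its interior. The norm is that of $L^2(ds)$, so we use a continuum of moment conditions as in \citet{CF}.

\medskip
An increasing affine transformation of $\eps$ only rescales $\sigma$ and shifts $\alpha$. We understand the three classes up to such transformations.

\begin{theorem}
\label{thm:norm}
If
\begin{enumerate}[(i)]
\item $m\ge2$ and $\lambda$ belongs to class (a) or (b), or
\item $m\ge4q+2$ and $\lambda$ belongs to class (c),
\end{enumerate}
then, for every $(\vt_0,Q_0)$, there is a matrix $\Sigma$ such that $\sqrt n(\hat\vt_n-\vt_n)\Rightarrow\mathcal N_{p+1}(0,\Sigma)$ along every local sequence.
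\end{theorem}

\noindent
Nothing is assumed here about the distribution of $(\alpha,C)$ given $X$, and no bandwidth has to be chosen. The matrix $\Sigma$ has the usual sandwich form, see \eqref{eq:lin}. For pairs, the two theorems combine to a complete classification.

\begin{corollary}
\label{cor:pairs}
Let $m=2$ and let $Q_0$ be rich. Then $\sigma$ is root-$n$ estimable at $(\vt_0,Q_0)$ if and only if $\lambda$ belongs to class (a) or (b).
\end{corollary}

\begin{remark}
Larger strata allow further relations. For Fr\'echet lifetimes, $\lambda(u)=w/(e^w-1)$ with $w=e^{-u}$. Put $b_j=e^{-t_j}$ and $y_j=\lambda_a(t_j)$, so that $\exp(e^ab_j)=1+e^ab_j/y_j$. On the surface $b_3=b_1+b_2$, this gives
\[
e^ab_1b_2\,y_3=b_3\,y_1y_2-b_1\,y_2y_3-b_2\,y_1y_3 .
\]
Eliminating $e^a$ between two such triples yields a relation of order six on a manifold of dimension four. For $m\ge3$, the existence of a relation is necessary for root-$n$ estimation of $\sigma$, but we do not claim that it is always sufficient.
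\end{remark}

\section{Classical lifetime families}
\label{sec:ex}

In this section, we apply the results to the standard error distributions of parametric survival regression, including the generalized gamma and generalized $F$ families \citep{Pre}. Their shape indices are regarded as known.

\begin{corollary}
\label{cor:ex}
Let $Q_0$ be rich.
\begin{enumerate}[(i)]
\item If $f$ is a normal or Student $t$ density, then $\sigma$ is not root-$n$ estimable for any $m$.
\item Let $f(u)\propto\exp(\kappa u-e^u)$ or $f(u)\propto e^{\kappa u}(1+e^u)^{-\kappa-\kappa'}$ with $\kappa,\kappa'>0$. If $\kappa$ is not an integer, then $\sigma$ is not root-$n$ estimable for any $m$. If $\kappa$ is an integer, it is root-$n$ estimable for $m\ge4\kappa+2$, and for $m\ge2$ if $\kappa=1$.
\end{enumerate}
In all negative cases, $\lambda$ has no relation of any order.
\end{corollary}

\noindent
Two remarks explain what is lost in the normal case.

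\begin{remark}
The loss is caused by not observing the censoring times of the units that fail, although these times play no role in the usual likelihood. Suppose that they are finite and recorded, and let $m=2$ and $p=0$. Take a smooth function $\theta\ge0$, $\theta\not\equiv0$, with compact support in $(-\infty,0)^2$ and put $G(t)=(t_1-t_2)\theta(t-\log C)$. Stein's identity gives
\[
\sigma^2\,\E\big[(\partial_1G-\partial_2G)(\log Y)\big]=\E\big[(\log Y_1-\log Y_2)\,G(\log Y)\big]>0 .
\]
Both integrands vanish unless both units are uncensored, so a ratio of two sample means estimates $\sigma^2$ at rate $\sqrt n$. Moment conditions of this kind are known for panel Tobit models \citep{Hon98}.
\end{remark}

\begin{remark}
\label{rem:ident}
For $m\ge4$, the normal variance is identified under every $Q_0$, although its information is zero under rich ones. Indeed, $\beta_0$ is identified as the limit of $\hat\beta_n$, and the residual hazard $h(t)=k_0\lambda(k_0(t-\alpha))$ satisfies
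\[
k_0^2h^2=h'^2+h^2h'-hh''.
\]
The right-hand side is the limit, as distinct $t_1,\dots,t_4$ increase to $t$, of the multi-affine expression
\[
h[t_1,t_2]\,h[t_3,t_4]+h(t_1)h(t_2)\,h[t_3,t_4]-2h(t_1)\,h[t_2,t_3,t_4],
\]
where brackets denote divided differences. By Lemma~\ref{lem:prod} for four units, the law of $O$ determines the left-continuous functions $\E[h^AH]$. By dominated convergence, it determines both $k_0^2\,\E[h(t)^2H(t,t,t,t)]$ and $\E[h(t)^2H(t,t,t,t)]$, and the latter is positive for sufficiently negative $t$. We leave open the optimal rates in the negative cases and efficient estimation in the positive ones.
\end{remark}

\appendix
\section*{Appendix}
\section{Proofs of main theorems}

We use the following standard fact. By the assumptions on $f$, the model for $(W,Y)$ is differentiable in quadratic mean along local sequences. This property passes to the statistic $O$, and the score of $O$ is the conditional expectation of the complete-data score \citep[Proposition A.5.5]{BKRW}.

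\begin{proof}[Proof of Theorem~\ref{thm:info}]
Dividing all log times by $\sigma_0$, we may assume $\sigma_0=1$.

\emph{Suppose first that there is no relation of order $m$.} Let $\phi$ be a centered, square integrable function of $O$ that is orthogonal to $\mathcal T$. Then $\E[\phi\mid W]=0$, and we have to show that $\E[\phi s_g]=0$. Fix $X=x$ outside a null set and regard $\phi$ as a function of $(e_j,\delta_j)_j\in\Omega^m$, where $\Omega=\R\times\{0,1\}$. Since $Q_0$ is rich, there is a set $J'\subseteq J$ of full measure such that, for $a\in J'$, the function $v\mapsto\E[|\phi|\mid x,a,v]$ is locally integrable and $\E[\phi\mid x,a,v]=0$ for almost all $v\in\R^m$.

Let $\mathcal D=C_c^\infty(\R)$, and let $\mathcal X_a$ be the set of smooth functions that equal $S_{\lambda_a}$ near $-\infty$ and vanish near $+\infty$. For $h\in\lambda_a+\mathcal D$ and $\chi\in\mathcal D\cup\mathcal X_a$, let $\mu(h,\chi)$ be the signed measure on $\Omega$ with the densities
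\[
h\chi\quad\text{on }\{\delta=1\},\qquad -\chi'-h\chi\quad\text{on }\{\delta=0\}.
\]
If $h\geq 0$ and $\chi(t)=S_h(t)\int_t^\infty\pi$ for a probability density $\pi$, this is the law of $(e_j,\delta_j)$ under the hazard $h$ and the censoring density $\pi$. Apart from a left tail $f(t-a)$ on $\{\delta=1\}$, the densities are bounded and compactly supported. So $|\mu(h,\chi)|$ is dominated by a multiple of the law of $(e_j,\delta_j)$ under $\lambda_a$ and uniform censoring on a large interval. Hence
\[
B(h;\chi)\coloneqq\int\phi\;d\bigotimes_{j=1}^m\mu(h,\chi_j)
\]
is well defined for $a\in J'$, and $\phi$ is locally Lebesgue integrable. Every $\chi\in\mathcal D\cup\mathcal X_a$ can be written as $S_{\lambda_a}(t)\int_t^\infty\pi$ with a signed $\pi\in\mathcal D$. Therefore $B(\lambda_a;\chi)=0$.

We claim that $B(h;\chi)=0$ for all $a\in J'$ and $h\in\lambda_a+\mathcal D$. The proof is by induction on the size of $D=\{j:\chi_j\in\mathcal X_a\}$. Differences of elements of $\mathcal X_a$ lie in $\mathcal D$. By the induction hypothesis, $B(h;\chi)$ thus does not depend on the choice of $\chi_j\in\mathcal X_a$, $j\in D$. Choosing these functions with supports far to the left, we see that $B(h;\chi)$ does not change if $h$ is modified, within $\lambda_a+\mathcal D$, outside the supports of the $\chi_j$ with $j\notin D$. This proves the claim if $D=[m]$.

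If $D\ne[m]$, fix $b\in\R$ and a smooth probability density $\pi$ with support in $(b-1,b)$. Let $\phi_\pi$ be obtained from $\phi$ by setting $\delta_j=0$ and integrating $e_j$ against $\pi$ for all $j\in D$. This locally integrable function does not depend on $a$. We show that
\begin{equation}
\label{eq:reduce}
B(h;\chi)=\int\phi_\pi\;d\bigotimes_{j\notin D}\mu(h,\chi_j)
\end{equation}
whenever the $\chi_j$, $j\notin D$, are supported in $(b,\infty)$. For $D=\emptyset$, there is nothing to prove. Otherwise, modify $h$ outside these supports to a function $h_N\in\lambda_a+\mathcal D$ with $0\le h_N\le\lambda_a$ on $(-\infty,-N]$ and $h_N=0$ on $[-N,b]$, and take $\chi_j(t)=S_{h_N}(t)\int_t^\infty\pi$ for $j\in D$. Neither side of \eqref{eq:reduce} changes. For large $N$ and $j\in D$, the measure $\mu(h_N,\chi_j)$ has the density $S_{h_N}(-N)\pi$ on $\{\delta=0\}$ and a density bounded by $2f(t-a)\ind{t\le-N}$ on $\{\delta=1\}$. Since $S_{h_N}(-N)\to1$, dominated convergence yields \eqref{eq:reduce}.

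Now write $\phi_\pi=\sum_{A\subseteq D^c}\delta^A\psi_A(e_{D^c})$. The marginal of $\mu(h,\chi_j)$ on $\R$ has the density $-\chi_j'$. Hence the right-hand side of \eqref{eq:reduce} equals $\dprod{T_h,\bigotimes_{j\notin D}\chi_j}$, with $T_h$ as in Lemma~\ref{lem:rigid} for the index set $D^c$ and $I=(b,\infty)$. Taking $h=\lambda_a$ shows that $T_{\lambda_a}=0$ for all $a\in J'$. As there is no relation of order $|D^c|\le m$, the lemma gives $T_h=0$ for every $h$. Since $b$ was arbitrary, the claim follows.

Finally, let $g_0\in\mathcal D$ with $\int g_0f=0$. For small $\eta$, the density $f\cdot(1+\eta g_0)$ has a hazard function in $\lambda+\mathcal D$. The claim with $D=[m]$ and arbitrary censoring densities in $\mathcal D$ gives
\[
\E\Big[\phi\prod_{j=1}^m\big(1+\eta g_0(\eps_j)\big)\,\Big|\,W\Big]=0\quad\text{a.s.}
\]
The left-hand side is a polynomial in $\eta$, so $\E[\phi\sum_jg_0(\eps_j)\mid W]=0$. The products $\gamma(\alpha)g_0(\eps)$ with bounded $\gamma$ span a dense subspace of the functions $g$ in \eqref{eq:sg}. Thus $\E[\phi s_g]=0$ for all of them, and $s_g\in\mathcal T$.

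\emph{Suppose now that a relation of order $m$ exists.} Choose one for which the polynomial $\Pi(t;y)=\sum_Ac_A(t)y^A$ has minimal degree in $y$. This degree is positive, so $\Pi_j=\partial \Pi/\partial y_j$ is a nonzero polynomial for some $j$. It has smaller degree and satisfies condition (ii) of Definition~\ref{def:rel}, so it violates condition (i). Writing $h(t)=(h(t_i))_i$, we thus have $\Pi_j(t^0;\lambda_{a_0}(t^0))\ne0$ for some $t^0\in L$ and some $a_0$. By analyticity, we can take $a_0\in J$.

Let $w\ge0$ be a smooth bump function on $L$ at $t^0$ and let $dP_A=c_Aw\,d\mathrm{vol}_L$. By (ii), $t_A$ is part of a local coordinate system on $L$ whenever $c_A\not\equiv0$, so Lemma~\ref{lem:prod} applies. The statistic $\phi=\sum_AN_A[P_A]$ is bounded, and under the hazard $h$,
\[
\E[\phi\mid W]=\int_L\Pi(t;h(t))H(t)w(t)\,d\mathrm{vol}_L .
\]
This vanishes for $h=\lambda_\alpha$, so $\phi\perp\mathcal T$. Let $V$ be a neighborhood of $a_0$ and $\theta\ge0$ a bump function at $t_j^0-a_0$. Give the errors the hazard $\lambda+\eta\ind{\alpha\in V}\theta$. The score $g(\alpha,\eps)=\ind{\alpha\in V}(\theta(\eps)/\lambda(\eps)-\int_{-\infty}^\eps\theta)$ is bounded and conditionally centered. If $V$ and the supports of $w$ and $\theta$ are small, only the $j$-th argument of $\Pi$ is perturbed, because the coordinates of $t^0$ are distinct. Differentiating at $\eta=0$, we obtain
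\[
\E[\phi s_g]=\E\Big[\ind{\alpha\in V}\int_L\Pi_j(t;\lambda_\alpha(t))\,\theta(t_j-\alpha)H(t)w(t)\,d\mathrm{vol}_L\Big].
\]
The integrand has a constant sign and $Q_0$ is rich, so this is not zero. Hence $s_g\notin\mathcal T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
In each case, we establish an expansion
\begin{equation}
\label{eq:lin}
\hat\vt_n-\vt_0=-\Psi^{-1}\Pn\xi_{\vt_0}+o_P(n^{-1/2}),\qquad \Psi=\partial_\vt\E[\xi_\vt]\big|_{\vt=\vt_0},
\end{equation}
under $(\vt_0,Q_0)$. Here $\xi_\vt$ is uniformly bounded near $\vt_0$ and almost surely continuous at $\vt_0$, and it has conditional mean zero given $W$ when $\vt$ is the true value. These properties are preserved by affine transformations of $\eps$. They imply that $\xi_{\vt_0}\perp\mathcal T$ and, by differentiating $\E_{\vt,Q_0}[\xi_\vt]=0$, that the covariance of $\xi_{\vt_0}$ with the score for $\vt$ is $-\Psi$. Le~Cam's third lemma then gives the assertion with $\Sigma=\Psi^{-1}\E[\xi_{\vt_0}\xi_{\vt_0}^T]\Psi^{-T}$. Below, $h(t)=k_0\lambda(k_0(t-\alpha))$ is the residual hazard, $S=S_h$ and $\tilde f=hS$.

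\emph{The estimator $\hat\beta_n$ and class (b).} Suppose that $\lambda(u+\omega)=\rho\lambda(u)$. The choice $(\omega,\rho)=(0,1)$ is possible for every $\lambda$. With $d=d(\beta_0)$,
\[
\zeta_\rho(z)\coloneqq\E\big[\delta_2\ind{d<z}-\rho\,\delta_1\ind{d>z}\mid W\big]=\int_{-\infty}^{\min(v_1,v_2-z)}\big(\tilde f(t+z)S(t)-\rho\tilde f(t)S(t+z)\big)\,dt .
\]
The integrand vanishes identically at $z_0=\sigma_0\omega$. Finite Fisher information implies that $f'$ is integrable and $f$ is bounded. So the integrand is differentiable in $z$ as an element of $L^1$, and $|\zeta_\rho(z)|/|z-z_0|$ is bounded uniformly in $W$. With $c=\min(v_1,v_2-z_0)>-\infty$, integration by parts gives
\[
\zeta_\rho'(z_0)=(1+\rho)\int_{-\infty}^c\tilde f(t)\tilde f(t+z_0)\,dt+\tilde f(c+z_0)S(c)>0 .
\]
Since $d(b)=d-(b-\beta_0)^T(X_2-X_1)$, the expected increment of $\Gamma_\rho$ from $(\beta_0,z_0)$ to $(\beta_0+u,z_0+z)$ is
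\[
\tfrac12\,\E\big[\zeta_\rho'(z_0)\,(u^T(X_2-X_1)+z)^2\big]+o(|u|^2+z^2).
\]
The resulting quadratic form is positive definite both for $\Gamma_1(b,0)$ and for $\Gamma_1(b,0)+\Gamma_\rho(b,s\omega)$. The summands of these criteria are convex and Lipschitz. They are almost surely differentiable at the true value, because $d$ has no atoms on $\{\delta_1+\delta_2>0\}$, and hence differentiable in $L^2$. A minimizer of a convex i.i.d.\ criterion that is differentiable in $L^2$, and whose mean has a positive definite quadratic expansion, satisfies \eqref{eq:lin} with $\xi_\vt$ the gradient of a summand \citep[Theorem 2.1]{HjP}. This settles class (b) and gives the expansion of $\hat\beta_n$ for every $f$.

\emph{Class (a).} Here $1/h(t)=(e^{-k_0(t-\alpha)}+r)/k_0$. With $z=t_2-t_1$, it follows that
\[
h(t_1)-e^{-k_0z}h(t_2)-r\,\frac{1-e^{-k_0z}}{k_0}\,h(t_1)h(t_2)=0 .
\]
For $w=e^{-z}\ind{z>0}$ and the first two units, direct integration shows that
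\[
\varphi(\beta_0,k)=N_{\{1\}}[w]-N_{\{2\}}[we^{-kz}]-r\,N_{\{1,2\}}[w(1-e^{-kz})/k].
\]
Lemma~\ref{lem:prod} therefore gives $\E[\varphi(\beta_0,k_0)\mid W]=0$. Near $(\beta_0,k_0)$, the function \eqref{eq:burr} is bounded and Lipschitz in $(b,k)$, and it is almost surely differentiable at this point. Moreover, $\partial_k\varphi\ge0$, with strict inequality if $\delta_2=1$. By monotonicity and the law of large numbers, $\hat k_n$ exists with probability tending to one and is consistent. A Lipschitz parametric class is Donsker \citep[Example 19.7]{vdV}, so
\[
0=\Pn\varphi(\beta_0,k_0)+\E[\varphi(b,k)]\big|_{(b,k)=(\hat\beta_n,\hat k_n)}+o_P(n^{-1/2}).
\]
Linearizing the second term and inserting the expansion of $\hat\beta_n$ gives \eqref{eq:lin}, with $\varphi$ as the last component of $\xi_\vt$.

\emph{Class (c).} Write $\Delta_k(t)=\Delta_k(t;h(t))$. It vanishes for all $t$ if and only if its $2q+1$ columns are linearly dependent as functions on $\R$. This means that $h(t)=P_1(e^{kt})/P_2(e^{kt})$ for polynomials of degree at most $q$ with $P_1(0)=0$. As $\lambda$ is integrable at $-\infty$, we have $R(0)=0$, and so $\Delta_{k_0}\equiv0$.

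Conversely, let $\Delta_k\equiv0$. Then $h$ has the complex period $2\pi i/k$, that is, $R(e^{2\pi ik_0/k}w)=R(w)$. Since $R$ is not constant, $e^{2\pi ik_0/k}$ is a root of unity, and it equals one because $R$ is not a function of a higher power of $w$. Thus $k_0=jk$ for an integer $j$. Then $h$ has degree $jq$ as a function of $e^{kt}$, so $k=k_0$.

Next, we show that $\dot\Delta=\partial_k\Delta_k|_{k=k_0}$ does not vanish identically. At $k_0$, the pair $(P_1,P_2)$ is unique up to a factor, because $R$ has exact degree $q$. Replace one column that occurs in the linear dependence by $h(t)P_2(e^{kt})-P_1(e^{kt})$. This multiplies $\Delta_k$ by a nonzero constant. At $k_0$, the new column is zero, and the remaining $2q$ columns are linearly independent rational functions of $w=e^{k_0t}$. The $k$-derivative of the new column is $-t\,wP_2(w)(P_1/P_2)'(w)$, which is not a rational function of $w$. It is therefore independent of the other columns, and $\dot\Delta\not\equiv0$.

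By Lemma~\ref{lem:prod},
\[
\E[\Phi(\beta_0,k)(s)]=\int e^{-|t-s|^2}G_k(t)\,dt,\qquad G_k(t',t'')=\E\big[\Delta_k(t')\Delta_k(t'')H(t',t'')\big].
\]
The functions $h^AH$ are uniformly bounded and continuous from below. So $G_k$ grows at most exponentially and is continuous from below. Suppose that $\E[\Phi(\beta_0,k)]=0$. By uniqueness of the Laplace transform, $G_k=0$ almost everywhere, hence everywhere. Taking $t''=t'$ and integrating, we see that almost surely $\Delta_k$ vanishes on an open orthant, and so identically. Thus $k=k_0$. Further, $G_{k_0}=\partial_kG_{k_0}=0$, whereas the same argument shows that $\partial_k^2G_{k_0}=2\E[\dot\Delta(t')\dot\Delta(t'')H]$ has a nonzero transform. With $\Xi=(\Phi,\partial_k\Phi)$ and $U(k)=\E[\Xi(\beta_0,k)]$, we conclude that $k_0$ is the only zero of $U$ and that $U'(k_0)\ne0$.

The weights defining $\Phi$, and their $k$-derivatives of any fixed order, form a bounded set of Schwartz functions. Hence $\Xi$ and its derivatives in $(b,k)$ up to order two are uniformly bounded. The uniform law of large numbers gives $\hat k_n\to k_0$ in probability, and $\|\Pn\Xi(\beta_0,k_0)\|=O_P(n^{-1/2})$. A Taylor expansion of the second factor in the first-order condition
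\[
\dprod{U'(k_0)+o_P(1),\ \Pn\Xi(\hat\beta_n,\hat k_n)}=0
\]
shows that $\hat k_n-k_0=O_P(n^{-1/2})$ and that \eqref{eq:lin} holds, with $\dprod{U'(k_0),\Xi}$ as the last component of $\xi_\vt$.
\end{proof}

\section{Proofs of lemmas and corollaries}

\begin{proof}[Proof of Lemma~\ref{lem:prod}]
Given $W$, the pairs $(e_j,\delta_j)$ are independent. We have $P(e_j\ge t\mid W)=S_h(t)\ind{t\le v_j}$, and on $\{\delta_j=1\}$ the variable $e_j$ has the subdensity $h(t)S_h(t)\ind{t\le v_j}$. The assertion follows from Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Call a distribution $U$ on an open subset of $\R^\nu$ \emph{diffuse in $t_E$}, for $E\subseteq[\nu]$, if for every test function $\chi$ the image of $\chi U$ under $t\mapsto t_E$ is an integrable function. Such a distribution vanishes on every open set $V$ for which the projection of $V\cap\supp U$ to $t_E$ is a null set. Indeed, for $\chi$ supported in $V$, the image of $\chi U$ is then zero, and its integral is $\dprod{U,\chi}$.

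\emph{Step 1: distinct coordinates.} Let $\nu\le m$, and let $U_E$, $E\subseteq[\nu]$, be distributions on an open set of points with distinct coordinates. Suppose that $U_E$ is diffuse in $t_E$ and that $\sum_E\lambda_a^EU_E=0$ for all $a\in J'$. We show that all $U_E$ vanish.

Assume that $F=\bigcup_E\supp U_E$ is not empty. Consider the pairs $(V,L)$ of an open set $V$ and an analytic submanifold $L$ with $\emptyset\ne F\cap V\subseteq L$. Choose one for which $\dim L$ is minimal and, subject to this, the family $\mathcal E=\{E:V\cap\supp U_E\ne\emptyset\}$ is smallest. Shrinking $V$ around a point of $F$ then changes neither $\dim L$ nor $\mathcal E$. Let $E\in\mathcal E$. If every point of $F\cap V$ were critical for the map $t\mapsto t_E$ on $L$, Sard's theorem and diffuseness would give $U_E=0$ on $V$. After shrinking $V$ finitely many times, we may thus assume that all these maps are submersions on $L\cap V$ and that $L\cap V$ is a connected coordinate patch.

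At a point $t\in F\cap V$, the vectors $(\lambda_a^E(t))_{E\in\mathcal E}$, $a\in J'$, do not span $\R^{\mathcal E}$. Otherwise we could invert a smooth matrix and find that all $U_E$ vanish near $t$. So every determinant of $|\mathcal E|$ such vectors vanishes on $F\cap V$. Suppose that one of them does not vanish on all of $L\cap V$. By analyticity, it has a partial derivative along $L$ of lowest order that is nonzero somewhere on $F\cap V$. This derivative has the form $\partial_iG$ with $G=0$ on $F\cap V$. Near a point of $F$ with $\partial_iG\ne0$, the set $\{G=0\}$ is an analytic manifold of smaller dimension that contains $F$, which is impossible.

Hence the vectors fail to span $\R^{\mathcal E}$ at every point of $L\cap V$. Near a point where their rank is maximal, their orthogonal complement has a smooth nonvanishing section $(c_E)_{E\in\mathcal E}$. The identity $\sum_Ec_E\lambda_a^E=0$ extends from $J'$ to all $a\in\R$ by analyticity. This is a relation of order $\nu\le m$, a contradiction.

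\emph{Step 2: one group of equal coordinates.} Let $T_h$ be of the form in the lemma, in $l$ variables, and suppose that $T_h$ is supported in the diagonal $\{t_1=\dots=t_l\}$ for every $h$. Writing $T_0$ and $T_1$ for the values at the constant functions, we show that
\begin{equation}
\label{eq:block}
T_h=T_0+h(t_1)(T_1-T_0).
\end{equation}
This is trivial for $l=1$. For $l\ge2$, put $P_A=\partial^{A^c}\psi_A$. Scaling $h$ shows that each homogeneous part $T_h^{(d)}=\sum_{|A|=d}h^AP_A$ is supported in the diagonal, and so is its polarization $T^{(d)}(h_1,\dots,h_d)$.

Let $d\ge2$. As $P_A$ involves no derivatives in $t_A$, for every test function $\chi$ there is a kernel $\varkappa\in L^1(I^d)$ with
\[
\dprod{T^{(d)}(h_1,\dots,h_d),\chi}=\int\varkappa(s)\,h_1(s_1)\cdots h_d(s_d)\,ds .
\]
If $h_1$ and $h_2$ have disjoint compact supports, every term of $T^{(d)}(h_1,\dots,h_d)$ vanishes near the diagonal, so this distribution is zero. Thus $\varkappa=0$ almost everywhere on $\{s_1\ne s_2\}$, and $T_h^{(d)}=0$.

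For $d=1$, define a distribution $K$ in the variables $(s,t)\in I\times I^l$ by
\[
\dprod{K,G}=\sum_{j=1}^l\dprod{P_{\{j\}},G(t_j,t)},\qquad\text{so that}\qquad\dprod{K,h\otimes\chi}=\dprod{T_h^{(1)},\chi}.
\]
On its support, $t$ lies in the diagonal and $s$ equals some $t_j$. So $K$ is supported in the hyperplane $\{s=t_1\}$. For a test function $G$, the distribution $GK$ has finite order and is therefore annihilated by a power of $t_1-s$. It follows that
\[
z\mapsto\dprod{K,e^{iz(t_1-s)}G}=\sum_{j=1}^l\dprod{P_{\{j\}},e^{iz(t_1-t_j)}G(t_j,t)}
\]
is a polynomial. The term with $j=1$ is constant. For $j\ne1$, the distribution $P_{\{j\}}$ contains exactly one derivative in $t_1$ and none in $t_j$. The $j$-th term thus has the form $\int\psi_{\{j\}}e^{iz(t_1-t_j)}(zG_1+G_2)\,dt$ with test functions $G_1,G_2$, and it is $o(z)$ as $z\to\infty$ by the Riemann--Lebesgue lemma. So the polynomial is constant, and its derivative at zero gives $(t_1-s)K=0$. Since $h(s)-h(t_1)$ is a smooth multiple of $t_1-s$, we obtain $h(s)K=h(t_1)K$. Hence $T_h^{(1)}=h(t_1)T_1^{(1)}$, which proves \eqref{eq:block}.

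\emph{Step 3: conclusion.} Assume that $\bigcup_h\supp T_h$ is not empty, and choose a point $t^0$ in this set with the largest number $\nu$ of distinct coordinates. Take open intervals $I_1,\dots,I_\nu\subseteq I$ with disjoint closures around the distinct values. Let $B_i=\{j:t_j^0\in I_i\}$ and $V=\prod_iI_i^{B_i}$. On $V$, the distribution $T_h$ depends only on the restrictions $h_i=h|_{I_i}$, which can be varied independently. By the choice of $t^0$, the coordinates within each $B_i$ are equal on its support.

Fix $i$ and all $h_{i'}$ with $i'\ne i$, and apply $T_h$ to a test function of the variables outside $B_i$. The result satisfies the assumptions of Step 2. Using \eqref{eq:block} for one group after the other, we get
\[
T_h=\sum_{E\subseteq[\nu]}\Big(\prod_{i\in E}h_i(s_i)\Big)\tilde T_E\quad\text{on }V,
\]
where $s_i$ is a fixed coordinate from $B_i$ and the distributions $\tilde T_E$ do not depend on $h$. Comparing degrees in the $h_i$, we see that the $E$-th term is the sum of $h^AP_A$ over those $A$ that consist of one element from each $B_i$, $i\in E$. Its value at a test function is therefore an integral of $\bigotimes_{i\in E}h_i$ against an integrable kernel.

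For a test function $\chi$ on $V$, let $U_E$ be the image of $\chi\tilde T_E$ under $t\mapsto(s_1,\dots,s_\nu)$. By the preceding sentence, $U_E$ is diffuse in $s_E$, and $T_{\lambda_a}=0$ gives $\sum_E\lambda_a^EU_E=0$ for $a\in J'$. Step 1 yields $U_E=0$, so $\dprod{\tilde T_E,\chi}=\dprod{U_E,1}=0$. Thus $T_h=0$ on $V$ for all $h$, contrary to the choice of $t^0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:neg}]
Consider two paths through $P_{\vt_0,Q_0}$ that are differentiable in quadratic mean and whose scores have $L^2$-distance $\eta$. At the parameter value $n^{-1/2}$, the squared $L^2$-distance of their root densities is $(\eta^2+o(1))/(4n)$. The total variation distance of the $n$-fold products is therefore at most $\eta/2+o(1)$.

For (i), suppose that $\hat\sigma_n$ and $M>0$ are as in the definition, and take $\tau=(0,3M)$. The corresponding local sequence has the score $s_g+\E[\gamma\mid O]$ with $g(u)=-3M(1+uf'(u)/f(u))/\sigma_0$. By Theorem~\ref{thm:info}, we can choose $\gamma$ such that its norm is below $1/3$. The events $\{\sqrt n|\hat\sigma_n-\sigma_0|\le M\}$ and $\{\sqrt n|\hat\sigma_n-\sigma_n|\le M\}$ are disjoint, and each has probability at least $2/3-o(1)$ under its own sequence. This requires a total variation distance of at least $1/3-o(1)$, a contradiction. For (ii), choose $\gamma$ with $\|s_g-\E[\gamma\mid O]\|\le\eta$. The asymptotic power then exceeds the level by at most $\eta/2$, and $\eta>0$ is arbitrary.
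\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pairs}]
Sufficiency is part of Theorem~\ref{thm:norm}. If $\sigma$ is root-$n$ estimable, Corollary~\ref{cor:neg} provides a relation of order two. Note that $\lambda$ is positive and integrable at $-\infty$, hence not constant.

If $c_{\{1,2\}}\equiv0$, the functions $1$, $\lambda$ and $\lambda(\cdot+\omega)$ are linearly dependent for some $\omega>0$. Integrability at $-\infty$ excludes a constant term, so $\lambda$ is in class (b).

Otherwise $L$ is open in $\R^2$. The functions $1$, $\lambda$, $(\lambda(\cdot+\omega)-\lambda)/\omega$ and $\lambda\cdot\lambda(\cdot+\omega)$ are then linearly dependent for $\omega$ in an open set. By analyticity of the corresponding determinants, this holds for all $\omega\ne0$. Normalize the coefficient vectors and let $\omega\to0$ along a subsequence. We find that $1,\lambda,\lambda',\lambda^2$ are linearly dependent, so $\lambda'=b_0+b_1\lambda+b_2\lambda^2$. A nonconstant solution of this equation is monotone. Hence $\lambda(u)\to0$ as $u\to-\infty$, which forces $b_0=0$. Then $(1/\lambda)'=-b_1/\lambda-b_2$. As $1/\lambda$ is positive on $\R$ and tends to infinity at $-\infty$, we obtain $1/\lambda(u)=Be^{-b_1u}+B'$ with $B,b_1>0$ and $B'\ge0$. This is class (a) up to an affine transformation of $\eps$.
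\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ex}]
Put $w=e^u$. For an integer $\kappa$, integration shows that $\bar F$ is a polynomial in $w$ of degree at most $\kappa-1$, multiplied by $e^{-w}$ in the gamma case and by $(1+w)^{1-\kappa-\kappa'}$ in the $F$ case. So $\lambda$ is a rational function of $w$ of degree at most $\kappa$, and it is in class (a) if $\kappa=1$. Theorem~\ref{thm:norm} gives the positive assertions.

In the remaining cases, we show for every $m$ and all $t_1<\dots<t_m$ that the functions $u\mapsto\prod_{j\in A}\lambda(u+t_j)$, $A\subseteq[m]$, are linearly independent. Then there is no relation, and Corollary~\ref{cor:neg} applies.

\emph{Student $t$ and generalized $F$.} In both cases, $f$ and $\bar F$ extend holomorphically to $\{\operatorname{Re}u<0\}$, so $\lambda$ is meromorphic there. Suppose that a linear dependence exists, and take one with minimal $m$. Then $m\ge2$, and we can write it as $G_1(u)+\lambda(u+t_m)G_2(u)=0$, where $G_1$ and $G_2$ are multi-affine in the first $m-1$ translates. By minimality, $G_2\not\equiv0$. If $\lambda$ is meromorphic on $\{\operatorname{Re}u<b\}$, this equation extends it to $\{\operatorname{Re}u<b+t_m-t_{m-1}\}$. Hence $\lambda$ is meromorphic on $\mathbb C$.

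For the $t$ density, symmetry gives $1/f(u)=1/\lambda(u)+1/\lambda(-u)$, so $f$ and $\bar F=f/\lambda$ are meromorphic on $\mathbb C$. The number of degrees of freedom must then be an odd integer, so that $f$ is rational. Since $\int f=1$, it has a nonzero residue in the upper half-plane. This contradicts $f=-\bar F'$.

For the generalized $F$ density, $f$ and $\bar F$ equal $w^{-\kappa'}$ times power series in $1/w$ on $\{\operatorname{Re}u>0\}$. So $\lambda$ has the period $2\pi i$. On $\{\operatorname{Re}u<0\}$, both $f$ and $1-\bar F$ equal $w^\kappa$ times power series in $w$. Thus $1/f=1/\lambda+(1-\bar F)/f$ has the period $2\pi i$ there, and $\kappa$ must be an integer.

\emph{Normal and generalized gamma.} We use an argument from differential algebra in the style of \citet{Ost}. Let $\mathbb K=\R(u)$ and $\ell(u)=u$ in the normal case, and $\mathbb K=\R(e^u)$ and $\ell(u)=e^u-\kappa$ in the gamma case, so that $\ell=-f'/f\in\mathbb K$. The Mills ratio $M=1/\lambda$ satisfies $M'=\ell M-1$. Let the index $j$ denote translation by $t_j$, and put $\ell_A=\sum_{j\in A}\ell_j$. After dividing by $\prod_j\lambda(u+t_j)$, it suffices to show that the products $M^A=\prod_{j\in A}M_j$ are linearly independent over $\mathbb K$.

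Order the subsets of $[m]$ by size, breaking ties arbitrarily. Suppose that $\sum_Ac_AM^A=0$ is a nontrivial dependence whose largest set $A_0$ is as small as possible, and normalize $c_{A_0}=1$. Then $A_0\ne\emptyset$. Differentiating and subtracting $\ell_{A_0}$ times the dependence leaves only sets smaller than $A_0$. All coefficients must therefore vanish:
\[
c_A'+(\ell_A-\ell_{A_0})c_A=\sum_{i\notin A}c_{A\cup\{i\}}\qquad\text{for all }A.
\]
Fix $j\in A_0$ and let $B=A_0\setminus\{j\}$. For $i\notin A_0$, the coefficient $c=c_{B\cup\{i\}}$ satisfies $c'=(\ell_j-\ell_i)c$ and is thus a constant multiple of $f_i/f_j$. This ratio is proportional to $e^{bu}$ in the normal case and to $\exp(be^u)$ in the gamma case, with $b\ne0$. It is not in $\mathbb K$, so $c=0$. The equation for $B$ now reads $c_B'-\ell_jc_B=1$. After a translation and a change of sign, we obtain a solution $y\in\mathbb K$ of $y'=\ell y-1$.

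In the normal case, comparing pole orders shows that $y$ is a polynomial, and comparing degrees excludes this. In the gamma case, $w\,dy/dw=(w-\kappa)y-1$, so $y$ has no finite pole other than $w=0$. Hence $y=\sum_iy_iw^i$ is a nonzero finite sum with $(i+\kappa)y_i=y_{i-1}-\ind{i=0}$. This recursion forces the highest exponent to be $-1$ and the lowest to be $-\kappa$. So $\kappa$ is an integer, which completes the proof.
\end{proof}

\end{document}
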